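# Sharp Worst-Case Holdout Exponents for Error-based Knockoffs Inference with k-FWER Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-based knockoffs inference (Zhao et al. 2022) tests each feature by counting how often its replacement with a knockoff increases the holdout error of one shared predictor. We determine how far the choice of predictor can improve its power. If every informative feature has signal strength at least $1/N$ on the squared Hellinger scale, a test based on the true likelihood needs $O(N\log p)$ holdout samples. For the counting method, consider the $k$-FWER stepdown procedure with fixed $k$ and a target power strictly between $(r-1)/r$ and $r/(r+1)$. Up to a factor $\log p$, the best predictor needs $N^{\gamma_r}$ samples in the worst case, where

$$\gamma_r=\frac32-\frac1{8\cdot3^{r-1}-2}=\frac43,\ \frac{16}{11},\ \frac{52}{35},\ \dots$$

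The lower bound uses polynomially many independent Gaussian features, independent knockoffs and a binary response. It holds for every loss and every predictor, even one chosen with knowledge of the distribution. The upper bound is attained by randomly rounding the true model and discarding ties. Combining two predictors by Bonferroni gives exponent $4/3$ at every target power in $(0,1)$, and no larger fixed number does better.

## 1 Introduction

Controlled feature selection looks for the features on which a response depends while limiting false discoveries. Knockoff filters do this by comparing features with synthetic controls (Barber and Candès 2015; Candès et al. 2018). When fitting is expensive, one can train a single model and perturb its inputs on holdout data, as in the holdout randomization test (Tansey et al. 2022) and conditional predictive impact (Watson and Wright 2021). The model then affects power but not the validity of each test. For conditional randomization tests, the likelihood is the optimal statistic against a simple alternative (Katsevich and Ramdas 2022), and models can be trained specifically for power (Shaer and Romano 2023).

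### 1.1 Error-based Knockoff Filter

Zhao et al. (2022) proposed E-Knockoff, which keeps only the sign of each change in prediction error. This gives binomial $p$-values from $p+1$ model evaluations per observation. Related sign tests appear in Giesecke, Horel, and Jirachotkulthorn (2025) and Reyero-Lobo, Thirion, and Neuvial (2026).

Theorem 6 of Zhao et al. states that power tends to one as the holdout grows, for a fixed distribution and a suitable fixed predictor. It leaves three questions.

- *Signs vs. magnitudes.* For a single test between two distributions, a well-chosen bit per observation costs only a logarithmic factor in sample size (Bhatt et al. 2021; Pensia, Jog, and Loh 2022). Is the same true of error signs?
- *Accurate vs. powerful predictors.* Gerber, Han, and Polyanskiy (2023) showed that classifier-accuracy tests are nearly minimax optimal in several problems, sometimes by using deliberately imbalanced classifiers. Which predictor should E-Knockoff use?
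- *One test vs. many.* All $p$ tests compare values of the same loss. Can helping some features force a loss of power on others?

### 1.2 Main Contributions

- *A lower bound for all predictors.* We construct distributions on which signs from any shared loss need polynomially more samples than magnitudes. The bound applies when each feature is tested from its own signs by their null symmetry, with independent Gaussian features and independent knockoffs.
- *Matching predictors.* Randomly rounding the true model attains the same exponents. The true regression function without rounding can be polynomially worse.

Table 1 summarizes the results. The closest earlier results are the quantization bounds cited above. Pensia, Jog, and Loh also prove a lower bound for choosing among many distributions. Our obstruction is different: each test has its own three-valued message, but all messages come from one ordering of the inputs, in which ties are transitive.

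**Table 1.** Worst-case exponent of $N$ in the holdout size under $k$-FWER control, ignoring $\log p$.

| Information used | Target power | Exponent |
|---|---|---|
| Likelihood magnitudes | any in $(0,1)$ | at most $1$ |
| Signs, best predictor | in $(0,1/2)$ | $4/3$ |
| Signs, best predictor | in $(1/2,2/3)$ | $16/11$ |
| Signs, best predictor | in $(2/3,3/4)$ | $52/35$ |
| Signs, best predictor | approaching $1$ | approaching $3/2$ |
| Signs, a fixed number $\ge2$ of predictors, Bonferroni | any in $(0,1)$ | $4/3$ |
| Signs, best predictor without ties | any in $(0,1)$ | at least $2$ |

## 2 Preliminaries

### 2.1 Problem Statement

Let $\mathbf x=(X_1,\dots,X_p)$, and let $Y$ have conditional density $\eta(y\mid\mathbf x)$ with respect to a $\sigma$-finite measure. Feature $j$ is *irrelevant* if $Y$ and $X_j$ are independent given the other features. Write $\mathcal S_1$ for the irrelevant features and $\mathcal S_0\ne\emptyset$ for the rest. For a selected set $\widehat{\mathcal S}$,

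$$k\text{-FWER}=\mathbb P\{|\widehat{\mathcal S}\cap\mathcal S_1|\ge k\},\qquad \text{Power}=\mathbb E|\widehat{\mathcal S}\cap\mathcal S_0|/|\mathcal S_0|.$$

The holdout consists of $n$ i.i.d. observations; Zhao et al. call this number $n_2$. We place no limit on the training sample.

### 2.2 Model-X Knockoff Framework

A knockoff $\tilde{\mathbf x}$ is independent of $Y$ given $\mathbf x$, and the law of $(\mathbf x,\tilde{\mathbf x})$ is unchanged when any $X_j$ is swapped with $\tilde X_j$. Let $\mathbf x^j$ be $\mathbf x$ with $X_j$ replaced by $\tilde X_j$.

**Lemma 1** (Candès et al. 2018). *If $j\in\mathcal S_1$, swapping $X_j$ and $\tilde X_j$ preserves the law of $(\mathbf x,\tilde{\mathbf x},Y)$.*

### 2.3 Stepdown Procedure

Fix $\alpha\in(0,1)$ and $1\le k\le p$. The stepdown procedure sorts the $p$-values increasingly and compares the $i$-th with

$$\alpha_i=\frac{k\alpha}{\min\{p,\ p+k-i\}}.$$

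It selects all features before the first one that exceeds its threshold.

**Lemma 2** (Lehmann and Romano 2005). *If $\mathbb P\{\mathcal P_j\le x\}\le x$ for all $x\ge0$ and $j\in\mathcal S_1$, this procedure has $k$-FWER at most $\alpha$ under arbitrary dependence.*

## 3 Limits of Error-based Knockoff Inference

Proofs are in Supplementary Materials A and B.

### 3.1 Signal Strength and Sign Information

**Definition 1.** A *score* is a measurable function $L(\mathbf x,y,\omega)$ with values in $\mathbb R\cup\{+\infty\}$. The seed $\omega$ is drawn independently for each observation and shared by its $p+1$ evaluations. The sign $\sigma_j$ is $1$, $0$ or $-1$ according as $L(\mathbf x^j,Y,\omega)$ is greater than, equal to or less than $L(\mathbf x,Y,\omega)$.

E-Knockoff uses $L=|f(\mathbf x)-y|$. A score may depend on the training data and on the true distribution. We condition on the training data throughout.

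Let $\sigma_{1j},\dots,\sigma_{nj}$ be the holdout signs of feature $j$. By Lemma 1 they are symmetric when $j\in\mathcal S_1$.

**Definition 2.** A *sign $p$-value* for feature $j$ is a function of these signs, and possibly of independent randomness, that satisfies $\mathbb P\{\mathcal P_j\le x\}\le x$ whenever the signs are i.i.d. and symmetric. The *binomial $p$-value* is the probability that a sum of $n_j=\sum_i\sigma_{ij}^2$ fair signs has absolute value at least $|\sum_i\sigma_{ij}|$.

**Remark 1.** Without ties, the binomial $p$-value is that of Zhao et al., truncated at one. Their formula counts ties as negative signs, so a constant predictor would give every feature the $p$-value $2^{1-n}$. We make the classical correction of discarding ties (Putter 1955).

We also do not use their assertion that the null statistics are independent. Single-replacement statistics lack the usual antisymmetry (Reyero-Lobo et al. 2026), and marginal symmetry alone does not justify the knockoff threshold (Zhang 2026). Our positive results therefore concern the $k$-FWER.

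Define

$$D_j=\frac{\eta(Y\mid\mathbf x)-\eta(Y\mid\mathbf x^j)}{\eta(Y\mid\mathbf x)+\eta(Y\mid\mathbf x^j)},\qquad b_j=\mathbb E|D_j|,\qquad h_j=\mathbb ED_j^2 .$$

Up to absolute constants, $h_j$ is the squared Hellinger distance between the law of $(\mathbf x,\tilde{\mathbf x},Y)$ and its $j$-th swap.

**Condition 1.** $h_j\ge1/N$ for every $j\in\mathcal S_0$.

Our benchmark is a standard betting test, in the style of Shaer, Maman, and Romano (2023). It also uses $p+1$ evaluations per observation.

**Proposition 1.** *Select $j$ when $\prod_{i=1}^n(1+D_{ij}/2)\ge p/\alpha$. This rule has $1$-FWER at most $\alpha$ even if the $D_{ij}$ are computed from a misspecified density. With the true density and Condition 1, it selects all of $\mathcal S_0$ with probability at least $1-\delta$ once $n\ge4N\log(p^2/(\alpha\delta))$.*

For signs, the role of $h_j$ is played by the *sign information*

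$$J_j=m_j^2/c_j,\qquad m_j=\mathbb E\sigma_j,\qquad c_j=\mathbb P\{\sigma_j\ne0\},$$

with $0/0=0$. It is a paired analogue of the separation-to-size criterion of Gerber et al. (2023).

**Proposition 2.** *For $x>0$, the binomial $p$-value satisfies $\mathbb P\{\mathcal P_j>x\}\le\sqrt{2/x}\,e^{-nJ_j/9}$. Every sign $p$-value satisfies $\mathbb P\{\mathcal P_j\le x\}\le x+\sqrt{nJ_j/2}$.*

Our hard examples satisfy the following condition.

**Condition 2.** $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$, the knockoff is an independent copy, $Y\in\{-1,1\}$, and $g(\mathbf x)=\mathbb E[Y\mid\mathbf x]$ satisfies $|g|\le1/2$.

### 3.2 Rounded Predictors

We create ties by the standard device of a randomly shifted grid. For $\omega$ uniform on $[0,1]$ and $0<\tau\le1$, put

$$Q_\tau=\Big\lfloor\frac{-\log\eta(y\mid\mathbf x)}{2\tau}+\omega\Big\rfloor,\qquad Q_0=-\log\eta(y\mid\mathbf x).\tag{1}$$

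Under Condition 2 we may instead use the absolute error of a predictor:

$$Q_\tau=|f_\tau-y|,\qquad f_\tau=\tau\Big(\Big\lfloor\frac g\tau+\omega\Big\rfloor-\omega+\frac12\Big),\qquad f_0=g.\tag{2}$$

Fix an integer $r\ge1$, put $d=3^{r-1}$, and write $N=M^{4d-1}$. Define

$$J_*=N^{-\gamma_r}=M^{-(6d-2)},\qquad t_i=M^{-(2d-1+3^{i-1})}\quad(1\le i\le r).$$

Comparing exponents gives

$$t_1=\frac1{N^2J_*},\qquad t_1t_i^3=J_*t_{i+1}\ \ (i<r),\qquad t_r^2=J_*,\qquad t_1^2\le\frac1N\le t_1.\tag{3}$$

Let $L_0=Q_1$ and $L_r=Q_0$. For $0<i<r$, put $\lambda_i=J_*/t_i^2\le1$. On each observation, $L_i$ uses $Q_{t_i}$ with probability $\lambda_i/2$ and $Q_1$ otherwise.

**Theorem 1.** *Let Condition 1 hold, let $\delta\in(0,1)$, and put $\kappa=200\log(2p/(\alpha\delta))$. Use the scores (1), or the scores (2) if Condition 2 holds. The stepdown procedure with binomial $p$-values controls the $k$-FWER and has the following properties.*

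*(a) If $n\ge\kappa N^{\gamma_r}$, at least one of $L_0,\dots,L_r$ gives $\mathrm{Power}\ge(1-\delta)r/(r+1)$.*

*(b) If $n\ge\kappa N^{3/2}$, the score $Q_1$ selects all of $\mathcal S_0$ with probability at least $1-\delta$.*

*(c) If $n\ge\kappa N^{4/3}$, the conclusion of (b) holds when each feature uses twice the smaller of its $p$-values from $Q_0$ and $Q_1$.*

### 3.3 Lower Bound

Now let $M\ge2$ be an integer. Then $T_1=1/t_1$ and $T_{i+1}=t_i/t_{i+1}$ are integers.

Take a rooted tree of depth $r$ in which every internal node has $N^3$ children. The root $o$ owns no features. Each node at depth $i\ge1$ owns its own block of $N^{3(r-i)}$ features. Thus every level has $N^{3r}$ features, and $p=rN^{3r}$.

The features and knockoffs are independent standard normals. Choose $z_0$ with $\mathbb P\{|X_j|>z_0\}=1/N$, and set

$$u_j=\operatorname{sign}X_j,\qquad v_j=1-2\cdot\mathbf 1\{|X_j|>z_0\},\qquad V=\prod_{j=1}^pv_j,\qquad U_a=\prod_{j\text{ owned by }a}u_j .$$

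Let $\psi(z)=z$ on $[-1,1]$, let $\psi(z)=1$ on $[1,3]$, and extend by $\psi(z+4)=-\psi(z)$. This function is $1$-Lipschitz, and $|\psi|=1$ on half of each period.

Put $\mu_a=1$ at the leaves. For a node $a$ at depth $i-1$, where $1\le i\le r$, put

$$K_a=\sum_{a'\text{ child of }a}U_{a'}\mu_{a'},\qquad \mu_a=\psi(\phi_i+K_a/T_i).$$

Choose the constants $\phi_r,\dots,\phi_1$ in turn so that $\mathbb P\{|\mu_a|=1\}\ge1/2$. This is possible because nodes at one depth have the same law of $K_a$, and the probability averages to $1/2$ over $\phi_i\in[0,8]$. Finally, let $Y\in\{-1,1\}$ have conditional mean

$$g(\mathbf x)=V\mu_o/2.\tag{4}$$

**Theorem 2.** *For all integers $r\ge1$ and $M\ge2$, model (4) satisfies Condition 2 and $1/(16N)\le h_j\le3/N$ for every $j$. For every score, at least $(1/r-2/N)p$ features have*

$$J_j\le200\,N^{-\gamma_r}.$$

**Remark 2.** The idea is easiest to see for $r=1$, where $g=\frac12V\psi(\phi_1+N^{-2/3}\sum_ju_j)$. A replacement typically moves $g$ by at most about $N^{-2/3}$, and these small moves carry information of order $N^{-4/3}$. With probability about $1/N$, it negates $g$.

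To exploit the rare large moves, a score should tie on the small ones. But about $N^{2/3}$ small moves reverse the direction of the large effect, and a chain of ties cannot reverse a comparison. This is the chain-of-indifferences difficulty described by Luce (1956). The score must therefore break ties at rate $N^{-2/3}$, leaving information $N^{-2}/N^{-2/3}=N^{-4/3}$.

For larger $r$, using the small moves at one level forces too many non-ties at the next. That level must then use its own smaller moves, and the last level cannot.

### 3.4 Power Analysis

**Theorem 3.** *In model (4), use any score and any sign $p$-values, and put $\epsilon=10\sqrt{nN^{-\gamma_r}}$.*

*(a) The stepdown procedure has $\mathrm{Power}\le1-1/r+2/N+4k/p+2\epsilon$.*

*(b) Any rule that selects only features with $\mathcal P_j\le\alpha$ has $\mathrm{Power}\le1-(1-\alpha)/r+2/N+\epsilon$.*

*(c) Let $r=1$, and let each feature use $\ell$ times the smallest of its sign $p$-values from $\ell$ scores. Then the stepdown procedure has $\mathrm{Power}\le2\ell/N+4k/p+2\ell\epsilon$.*

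Part (b) covers the FDP stepdown procedure of Zhao et al. when it is run on sign $p$-values. It also covers their FDR procedure with $\alpha=1/2$: selection there requires $\sum_i\sigma_{ij}>0$, which has probability at most $1/2$ under symmetry. So for any $\gamma<3/2$, no choice of predictor makes any of the three procedures approach full power uniformly with $n=O(N^\gamma\log p)$.

Theorems 1 and 3 give the main result.

**Theorem 4.** *Fix $k$, $\alpha$, an integer $r\ge1$, and $\beta\in\big(\frac{r-1}r,\frac r{r+1}\big)$. There are constants $c,C>0$ for which the stepdown procedure satisfies the following.*

*(a) Under Conditions 1 and 2, if $n\ge CN^{\gamma_r}\log(2p)$, some randomized predictor with absolute error and binomial $p$-values attains power at least $\beta$.*

*(b) For every sufficiently large $N$, there is a distribution satisfying Conditions 1 and 2, with $p\le rN^{3r}$, on which every score and all sign $p$-values give power below $\beta$ whenever $n\le cN^{\gamma_r}$.*

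**Remark 3** (ties are necessary). Let $N\ge4$, let $\Phi$ be the normal distribution function, and take $g=V\big(\frac12-\Phi(\sum_jX_j)/N\big)$. Then $h_j$ is of order $1/N$ and $b_j\le3/N$. By Lemma 3 below, $|m_j|\le b_j$, so every score without ties has $J_j\le9/N^2$. This includes the absolute error of $g$ itself. By Proposition 2 and Lemma 7, such scores need order $N^2$ samples for any fixed positive power when $p$ is large. The same quadratic loss is known for Scheffé's test (Pensia et al. 2022, Proposition 2.7).

**Remark 4** (the loss does not require $p>n$). In model (4), report $Y$ with probability $\nu$ and report $0$ otherwise, independently of everything else. This multiplies $h_j$ by $\nu$. Observations with response $0$ give symmetric signs, so the bound on $J_j$ is also multiplied by $\nu$. The ratio $h_j/J_j\ge N^{\gamma_r-1}/3200$ on the affected features therefore persists for arbitrarily weak signals. For fixed $r$, it grows as a power of $p$.

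## 4 Conclusion

No improvement in training removes the worst-case polynomial cost of counting error signs from a shared predictor. Under $k$-FWER control, the optimal exponent rises in steps from $4/3$ towards $3/2$ as the target power increases.

The upper bounds use the true model, so the cost of learning it is not addressed. The lower bound does not cover knockoffs tailored to the predictor, or tests that use more than the symmetry of a feature's own signs. We also leave open the exponent at the boundary powers $r/(r+1)$ and the sharp dependence on $p$ when $p$ is small relative to $N$.

## References

Barber, R. F., and Candès, E. J. 2015. Controlling the false discovery rate via knockoffs. *Annals of Statistics* 43.

Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. 2021. Information-distilling quantizers. *IEEE Transactions on Information Theory* 67.

Candès, E., Fan, Y., Janson, L., and Lv, J. 2018. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B* 80.

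Gerber, P. R., Han, Y., and Polyanskiy, Y. 2023. Minimax optimal testing by classification. arXiv:2306.11085.

Giesecke, K., Horel, E., and Jirachotkulthorn, C. 2025. AICO: Feature significance tests for supervised learning. arXiv:2506.23396.

Katsevich, E., and Ramdas, A. 2022. On the power of conditional independence testing under model-X. *Electronic Journal of Statistics* 16.

Lehmann, E. L., and Romano, J. P. 2005. Generalizations of the familywise error rate. *Annals of Statistics* 33.

Luce, R. D. 1956. Semiorders and a theory of utility discrimination. *Econometrica* 24.

Pensia, A., Jog, V., and Loh, P.-L. 2022. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765.

Putter, J. 1955. The treatment of ties in some nonparametric tests. *Annals of Mathematical Statistics* 26.

Reyero-Lobo, A., Thirion, B., and Neuvial, P. 2026. Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124.

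Shaer, S., Maman, G., and Romano, Y. 2023. Model-X sequential testing for conditional independence via testing by betting. *AISTATS*.

Shaer, S., and Romano, Y. 2023. Learning to increase the power of conditional randomization tests. *Machine Learning* 112.

Tansey, W., Veitch, V., Zhang, H., Rabadan, R., and Blei, D. M. 2022. The holdout randomization test for feature selection in black box models. *Journal of Computational and Graphical Statistics* 31.

Watson, D. S., and Wright, M. N. 2021. Testing conditional independence in supervised learning algorithms. *Machine Learning* 110.

Zhang, X. 2026. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

Zhao, X., Chen, H., Wang, Y., Li, W., Gong, T., Wang, Y., and Zheng, F. 2022. Error-based knockoffs inference for controlled feature selection. *AAAI*. arXiv:2203.04483.

## Supplementary Material A: Testing Bounds and Rounding

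**Lemma 3.** *If a bounded statistic $A$ changes sign when $X_j$ and $\tilde X_j$ are swapped, then $\mathbb EA=\mathbb E[AD_j]$. In particular, $m_j=\mathbb E[\sigma_jD_j]$.*

**Proof.** Write $\eta=\eta(y\mid\mathbf x)$ and $\eta'=\eta(y\mid\mathbf x^j)$. The law of $(\mathbf x,\tilde{\mathbf x},Y,\omega)$ has density $\eta$ with respect to a swap-invariant measure. Hence $\mathbb E[A(1-D_j)]$ is the integral of $2A\eta\eta'/(\eta+\eta')$ against that measure. The swap negates this integrand, so the integral is zero. ∎

**Proof of Proposition 1.** Let $e_j$ denote the product. For irrelevant $j$ and any working density, Lemma 1 makes $D_j$ symmetric. So $\mathbb Ee_j=1$, and Markov's inequality with a union bound gives validity.

With the true density, Lemma 3 applied to $D_j/(1-D_j^2/4)$ gives

$$\mathbb E\frac1{1+D_j/2}=\mathbb E\frac{1-D_j/2}{1-D_j^2/4}=\mathbb E\frac{1-D_j^2/2}{1-D_j^2/4}\le1-\frac{h_j}4 .$$

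Thus $\mathbb P\{e_j<p/\alpha\}\le(p/\alpha)e^{-n/(4N)}$ for $j\in\mathcal S_0$. A union bound finishes the proof. ∎

**Proof of Proposition 2.** Both claims are immediate if $c_j=0$. Otherwise put $\theta=m_j/c_j\in[-1,1]$ and $Z=\sum_i\sigma_{ij}$. Hoeffding's inequality gives

$$\mathcal P_j\le2e^{-Z^2/(2n_j)}\le2e^{-\theta Z+\theta^2n_j/2}.$$

Given $\sigma_j\ne0$, the sign has mean $\theta$. By Hoeffding's lemma,

$$\mathbb E\big[e^{-\theta\sigma_j/2+\theta^2/4}\mid\sigma_j\ne0\big]\le e^{-\theta^2/8}\le1-\theta^2/9.$$

Therefore $\mathbb E\sqrt{\mathcal P_j}\le\sqrt2\,(1-J_j/9)^n$, and Markov's inequality proves the first claim.

For the second, compare the law of $\sigma_j$ with the symmetric law having the same $c_j$. The $\chi^2$-divergence is $J_j$, so the Kullback–Leibler divergence between the $n$-fold products is at most $nJ_j$. Apply Pinsker's inequality. ∎

**Lemma 4.** *For both (1) and (2), the score $Q_0$ has $\sigma_j=\operatorname{sign}D_j$. For $0<\tau\le1$, the score $Q_\tau$ has $\sigma_jD_j\ge0$ and*

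$$\min\{1,|D_j|/\tau\}\le\mathbb P\{\sigma_j\ne0\mid\mathbf x,\tilde{\mathbf x},Y\}\le\min\{1,3|D_j|/\tau\}.$$

**Proof.** Rounding is monotone, and a randomly shifted unit grid separates points at distance $z$ with probability $\min\{1,z\}$.

For (1), $z=\operatorname{artanh}(|D_j|)/\tau$. We have $\operatorname{artanh}x\ge x$ on $[0,1]$ and $\operatorname{artanh}x\le3x$ on $[0,1/3]$. For $|D_j|\ge1/3$ the claimed upper bound is $1$.

For (2), $|f_\tau-g|\le\tau/2$, so $|f_\tau|\le1$ and $Q_\tau=1-yf_\tau$. With $g'=g(\mathbf x^j)$, we have $z=|g-g'|/\tau$ and $D_j=Y(g-g')/(2+Y(g+g'))$. The denominator lies in $[1,3]$. ∎

**Proof of Theorem 1.** Validity follows from Lemmas 1 and 2. Fix $j\in\mathcal S_0$ and drop the subscript. Lemmas 3 and 4 give

$$J(Q_0)\ge b^2,\qquad J(Q_1)\ge\frac{h^2}{3b}.\tag{5}$$

By (3), $J(L_0)\ge J_*/3$ if $b\le t_1$, and $J(L_r)\ge J_*$ if $b>t_r$. For $0<i<r$, the score $L_i$ has

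$$m\ge\frac{\lambda_i}2\,\mathbb E\big[|D|\min\{1,|D|/t_i\}\big]+\frac h2,\qquad c\le\frac{\lambda_i}2\min\{1,3b/t_i\}+3b.$$

Suppose $b\le t_{i+1}$. Since $\lambda_it_{i+1}/t_i=t_1$, we have $c\le9t_1/2$. Also $m\ge1/(2N)$, so $J(L_i)\ge J_*/18$.

Suppose $b>t_i$. Using $x\min\{1,x/t\}\ge x-t/4$ and $h\ge b^2$, we get $m\ge\frac38b(\lambda_i+b)$. Also $c\le3(\lambda_i+b)$, so $J(L_i)\ge\frac3{64}\lambda_ib^2\ge J_*/22$.

Thus $J(L_i)\ge J_*/22$ unless $b$ lies in an exceptional interval. For $L_0,\dots,L_r$ these intervals are

$$(t_1,1],\quad(t_2,t_1],\quad\dots,\quad(t_r,t_{r-1}],\quad[0,t_r].$$

They are disjoint, so one score has $J_j\ge J_*/22$ on at least a fraction $r/(r+1)$ of $\mathcal S_0$.

The stepdown procedure selects every feature with $\mathcal P_j\le\alpha/p$. By Proposition 2 it misses $j$ with probability at most $\sqrt{2p/\alpha}\,e^{-nJ_j/9}$. For the features just found this is at most $\delta$, which proves (a).

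For (b), (5) and $b\le\sqrt h$ give $J(Q_1)\ge h^{3/2}/3$. For (c),

$$\max\{J(Q_0),J(Q_1)\}\ge J(Q_0)^{1/3}J(Q_1)^{2/3}\ge h^{4/3}/3.$$

In both cases the miss probability is at most $\sqrt{4p/\alpha}\,(\alpha\delta/(2p))^2\le\delta/p$. A union bound completes the proof. ∎

## Supplementary Material B: The Lower Bound

Fix a score in model (4). Let $\mathbb P_0$ be the law under which $Y$ is a fair sign independent of $(\mathbf x,\tilde{\mathbf x},\omega)$. The true law has density $1+Yg\in[1/2,3/2]$ with respect to $\mathbb P_0$. Define

$$\rho_j=\mathbb P_0\{\sigma_j\ne0\},\qquad R_j=\{v_j\ne\tilde v_j\},$$

where tildes denote quantities computed from $\tilde X_j$. Then $c_j\ge\rho_j/2$ and $\mathbb P_0(R_j)\le2/N$.

The *move at $l$* replaces $X_l$ by $X_l'=-u_l|Z_l|$, where $Z_l$ is a fresh standard normal. It preserves $\mathbb P_0$ and negates $u_l$. Write $A^{[l]}$ for the value of a random variable $A$ after this move.

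The first lemma is a discrete summation by parts, of the kind used in Stein's method. It says that a variable correlated with an antiperiodic function of $K_a$ must change under many moves.

**Lemma 5.** *Let $a$ be a node at depth $i-1$, where $1\le i\le r$. Let $\mathcal B$ consist of $N^2$ features owned by distinct children of $a$. Let $H:\mathbb R\to[-1,1]$ satisfy $H(z+4T_i)=-H(z)$; it may be random, but must not depend on $(X_l)_{l\in\mathcal B}$. Then every bounded function $A$ of $(\mathbf x,\tilde{\mathbf x},Y,\omega)$ satisfies*

$$\big|\mathbb E_0[AH(K_a)]\big|\le2T_i\Big(\frac{3\|A\|_2}N+\frac1{N^2}\sum_{l\in\mathcal B}\mathbb E_0|A-A^{[l]}|\Big),$$

*where $\|A\|_2^2=\mathbb E_0A^2$.*

**Proof.** Write $T=T_i$ and $K=K_a$. Set

$$G(z)=-\frac12\sum_{q=0}^{T-1}H(z+2+4q).$$

Then $|G|\le T/2$, and telescoping gives $G(z+2)-G(z-2)=H(z)$.

If $l\in\mathcal B$ is owned by $a'$, put $\zeta_l=U_{a'}\mu_{a'}\mathbf 1\{|\mu_{a'}|=1\}$. These variables are i.i.d., symmetric and valued in $\{-1,0,1\}$, with $\pi=\mathbb E_0\zeta_l^2\ge1/2$. Checking the three values gives

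$$\zeta_l^2H(K)=\zeta_l\{G(K+2)+G(K-2)\}-2\zeta_lG(K-2\zeta_l).$$

The move at $l$ leaves $G$ unchanged and negates $\zeta_l$. When $\zeta_l\ne0$, it sends $K$ to $K-2\zeta_l$. Since it preserves $\mathbb P_0$,

$$\mathbb E_0[A\zeta_lG(K-2\zeta_l)]=-\mathbb E_0[A^{[l]}\zeta_lG(K)].$$

Consequently,

$$\mathbb E_0[A\zeta_l^2H(K)]=\mathbb E_0\big[A\zeta_l\{G(K+2)+G(K-2)+2G(K)\}\big]+2\,\mathbb E_0\big[(A^{[l]}-A)\zeta_lG(K)\big].$$

Average over $l\in\mathcal B$. The averages of $\zeta_l$ and of $\zeta_l^2-\pi$ each have $L^2$ norm at most $1/N$. By Cauchy–Schwarz,

$$\pi\,\big|\mathbb E_0[AH(K)]\big|\le\frac{(2T+1)\|A\|_2}N+\frac T{N^2}\sum_{l\in\mathcal B}\mathbb E_0|A-A^{[l]}|.$$

Use $\pi\ge1/2$ and $T\ge1$. ∎

The next lemma is the only place where we use that all features share one score. Let $C_l$ be the event that the move at $l$ changes $L(\mathbf x,Y,\omega)$.

**Lemma 6.** *We have $\mathbb P_0(C_l)\le2\rho_l$. If $j\ne l$, $F\in\{R_j,R_j^c\}$ and $A=YV\sigma_j\mathbf 1_F$, then*

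$$\mathbb E_0|A-A^{[l]}|\le4\,\mathbb P_0(C_l\cap F)+4\,\mathbb P_0(F)/N.$$

**Proof.** The pair $(X_l,X_l')$ has the law of $(X_l,\tilde X_l)$ conditioned on opposite signs, an event of probability $1/2$. This proves the first claim.

The move leaves $F$ unchanged. It can change $A$ only by changing $V$, $L(\mathbf x,Y,\omega)$ or $L(\mathbf x^j,Y,\omega)$. The first event has probability at most $2/N$ and is independent of $F$. The second is $C_l$. Swapping $X_j$ and $\tilde X_j$ preserves $\mathbb P_0$ and $F$, and turns the third event into $C_l$. Since $|A-A^{[l]}|\le2\cdot\mathbf 1_F$, the bound follows. ∎

**Proof of Theorem 2.**

*Step 1: signal strength.* Condition 2 is clear. Let $j$ be owned by a node $a$ at depth $i$, and put $\xi=U_a\mu_a$. Composing the maps from $a$ to the root gives $\mu_o=\Psi(\xi)$. The random function $\Psi$ depends only on features owned outside the subtree rooted at $a$. Its Lipschitz constant is at most $1/(T_1\cdots T_i)=t_i$.

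Replacing $X_j$ changes $\xi$ at most by a sign. So $|D_j|\le|g(\mathbf x)-g(\mathbf x^j)|\le t_i$ outside $R_j$, and $h_j\le2/N+t_1^2\le3/N$.

The events $R_j$, $\{u_j=\tilde u_j\}$ and $\{|\mu_o|=1\}$ are independent, with probabilities at least $1/N$, $1/2$ and $1/2$. On their intersection $|D_j|=1/2$. Hence $h_j\ge1/(16N)$.

*Step 2: large and small changes.* Since $\mathbb E_0\sigma_j=0$, we have $m_j=(s_j+w_j)/2$, where

$$s_j=\mathbb E_0[YV\mu_o\sigma_j\mathbf 1_{R_j}],\qquad w_j=\mathbb E_0[YV\mu_o\sigma_j\mathbf 1_{R_j^c}].$$

It follows that

$$J_j\le\frac{s_j^2+w_j^2}{\rho_j},\qquad |s_j|\le\min\{2/N,\rho_j\}.\tag{6}$$

Swapping $X_j$ and $\tilde X_j$ negates $\sigma_j$, but preserves both $V\mathbf 1_{R_j^c}$ and $\Psi(\xi)+\Psi(-\xi)$. Therefore

$$w_j=\mathbb E_0\Big[YV\sigma_j\mathbf 1_{R_j^c}\,\frac{\Psi(\xi)-\Psi(-\xi)}2\Big],\qquad |w_j|\le t_i\rho_j.\tag{7}$$

We claim that

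$$w_j^2/\rho_j\le30J_*\tag{8}$$

if $a$ is a leaf, or if $N^2$ distinct children of $a$ each own a feature $l$ with $\rho_l\le t_1$.

For a leaf, this follows from (7) and $t_r^2=J_*$. Otherwise, substitute $\xi=U_a\psi(\phi_{i+1}+K_a/T_{i+1})$. The fraction in (7) becomes $t_iH(K_a)$, where $|H|\le1$ and $H(z+4T_{i+1})=-H(z)$. The function $H$ does not depend on the children's features.

Apply Lemma 5 at $a$ with $A=YV\sigma_j\mathbf 1_{R_j^c}$ and the $N^2$ given features. Lemma 6 bounds $\mathbb E_0|A-A^{[l]}|$ by $8t_1+4/N$. Since $1/N\le t_1$,

$$|w_j|\le2t_iT_{i+1}(8t_1+7/N)\le30\,t_iT_{i+1}t_1.$$

Combining this with (7) and (3) gives $w_j^2/\rho_j\le t_i|w_j|\le30\,t_1t_i^3/t_{i+1}=30J_*$. This proves (8).

*Step 3: induction from the leaves.* Call a feature *served* if $J_j>200J_*$. Call a leaf *good* if its feature is served. Call any other non-root node *good* if it owns a served feature and has at least $2N^2$ good children.

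Every served feature of a good node satisfies

$$s_j^2>170J_*\rho_j\qquad\text{and}\qquad\rho_j\le t_1.\tag{9}$$

Indeed, (8) applies directly at a leaf, and applies at any other good node by induction on its good children. Then (6) gives the first inequality. It implies $\rho_j<4/(170N^2J_*)\le t_1$, which is the second.

*Step 4: the root has fewer than $2N^2$ good children.* Suppose otherwise, and choose a served feature from each of $2N^2$ good children. Let $\mathcal B$ be the $N^2$ chosen features with the smallest $\rho_j$, and let $\mathcal A$ be the rest. Write $\bar s$ and $\bar\rho$ for the averages of $|s_j|$ and $\rho_j$ over $\mathcal A$. Then $\rho_l\le\bar\rho$ for $l\in\mathcal B$.

Define

$$A=\frac1{N^2}\sum_{j\in\mathcal A}\operatorname{sign}(s_j)\,YV\sigma_j\mathbf 1_{R_j},\qquad \Lambda=\frac1{N^2}\sum_{j\in\mathcal A}\mathbf 1_{R_j}.$$

Then $\bar s=\mathbb E_0[A\mu_o]$ and $|A|\le\Lambda$. The events $R_j$ are independent, so $\mathbb E_0\Lambda\le2/N$ and $\operatorname{Var}_0\Lambda\le2/N^3$. In particular, $\|A\|_2\le3/N$.

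The inequality $x\le1/N+Nx^2/4$ gives $\Lambda\le3/N+N(\Lambda-\mathbb E_0\Lambda)^2/4$. By Lemma 6, for $l\in\mathcal B$,

$$\mathbb E_0|A-A^{[l]}|\le4\,\mathbb E_0[\Lambda\mathbf 1_{C_l}]+\frac8{N^2}\le\frac{24\bar\rho}N+\frac{10}{N^2}.$$

Apply Lemma 5 at the root with $H(z)=\psi(\phi_1+z/T_1)$. Since $T_1=N^2J_*$,

$$\bar s\le48NJ_*\bar\rho+38J_*.\tag{10}$$

On the other hand, (9) and the two bounds on $|s_j|$ in (6) give, for $j\in\mathcal A$,

$$NJ_*\rho_j<\frac{2|s_j|}{170},\qquad J_*<\frac{|s_j|}{170}.$$

Thus $\bar s>0$, and (10) yields $\bar s<\frac{134}{170}\bar s$. This is a contradiction.

*Step 5: counting.* Choose a uniformly random path $o=a_0,a_1,\dots,a_r$ from the root to a leaf. Choose a uniformly random feature $j_i$ owned by each $a_i$, for $i\ge1$. Then $j_i$ is uniform among the features at depth $i$.

Suppose all the $j_i$ are served. Then $a_r$ is good, so there is a least $i\ge1$ for which $a_i$ is good. Its parent is either the root or a node that owns a served feature but is not good. In both cases the parent has fewer than $2N^2$ good children.

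For each $i$, the probability of stepping from such a parent to a good child is at most $2N^2/N^3=2/N$. So all the $j_i$ are served with probability at most $2r/N$. Hence

$$\sum_{i=1}^r\mathbb P\{j_i\text{ is not served}\}\ge1-2r/N.$$

The levels have equal size, so the unserved fraction is at least $1/r-2/N$. ∎

It remains to convert sign information into power.

**Lemma 7.** *Suppose $\mathbb P\{\mathcal P_j\le x\}\le x+\epsilon$ for all $x>0$ and all $j$ in a set $\mathcal U$. Then the stepdown procedure satisfies $\mathbb E|\widehat{\mathcal S}\cap\mathcal U|\le4k+2\epsilon|\mathcal U|$.*

**Proof.** We may assume $u=|\mathcal U|\ge1$. The $q$-th member of $\mathcal U$ in the sorted list has overall rank at most $p-u+q$. Its threshold is therefore at most $k\alpha/(u-q+1)$, which is at most $2k/u$ when $q\le\lceil u/2\rceil$. The selected members form an initial segment of $\mathcal U$ in this order, so at least half of them have $\mathcal P_j\le2k/u$. Hence

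$$\mathbb E|\widehat{\mathcal S}\cap\mathcal U|\le2\sum_{j\in\mathcal U}\mathbb P\{\mathcal P_j\le2k/u\}\le4k+2\epsilon u.\qquad∎$$

**Proof of Theorem 3.** All $p$ features are informative. Let $\mathcal U$ be the unserved features, so that $|\mathcal U|/p\ge1/r-2/N$. Proposition 2 gives $\mathbb P\{\mathcal P_j\le x\}\le x+\epsilon$ on $\mathcal U$. Lemma 7 proves (a), and taking $x=\alpha$ proves (b).

For (c), all but a fraction $2\ell/N$ of the features are unserved by every one of the $\ell$ scores. By a union bound, their combined $p$-values satisfy $\mathbb P\{\mathcal P_j\le x\}\le x+\ell\epsilon$. Apply Lemma 7 again. ∎

**Proof of Theorem 4.** For (a), apply Theorem 1(a) with the predictors (2) and $\delta=1-\beta(r+1)/r$.

For (b), let $M$ be the largest integer with $N'=M^{4\cdot3^{r-1}-1}\le N/16$. For large $N$ we have $M\ge2$ and $N'\ge N/32$. Model (4), built with $N'$ in place of $N$, satisfies Conditions 1 and 2 and has $p\le rN^{3r}$. If $n\le cN^{\gamma_r}$, Theorem 3(a) gives

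$$\mathrm{Power}\le1-\frac1r+20\sqrt{32^{\gamma_r}c}+o(1)\qquad(N\to\infty).$$

Since $\beta>1-1/r$, this is below $\beta$ for small enough $c$ and all large $N$. ∎
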